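# Bounded Bayesian Regret for Anytime Motion Planning in Continuous Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard convergence bounds for optimal motion planners have order $T^{-1/d}$ after $T$ collision checks in dimension $d$, and so permit nearly linear regret. We show that an arbitrarily small random deformation of the world removes the dimension from the exponent. Our planner, Lazy Tube Refinement (LTR), uses only binary checks. It handles nonconvex, nonsmooth obstacles that are unions of balls of a fixed radius, provided free space has no cusps. For every smoothed prior and in every dimension, its suboptimality is $\tilde O(T^{-2})$ almost surely, and its Bayesian regret is bounded over an infinite horizon. The rate is optimal up to logarithms, even for a planner that knows the world and only has to validate its edges. Without smoothing, the best rate lies between $T^{-2/(d-2)}$ and $\tilde O(T^{-2/(d-1)})$.

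## I. Introduction

We determine how fast an anytime planner can converge in a continuous configuration space. Hou et al. [1] proposed judging anytime planners by Bayesian regret, the expected excess length of the best known path, accumulated over time. They analyze posterior sampling on a fixed graph. They name continuous spaces as the eventual goal and leave that case open.

The two cases differ substantially. On a finite graph, regret stops growing once all edges are evaluated. Around a curved obstacle no polygonal path is optimal, so a planner never finishes. Must its regret grow without bound? Must its convergence rate worsen with every added degree of freedom? The existing bounds [3]–[6] leave both possibilities open.

We show that the answers depend on whether the world can be tuned with unlimited precision. An adversary can create many nearly tied routes and hide a tiny shortcut along one of them. Such ties are fragile, and our analysis rests on the following fact:

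> After a small random deformation, the nearly shortest paths occupy a bounded expected number of thin tubes, at every accuracy. Searching one tube costs little more than validating one path.

Our results are as follows.

- We introduce LTR, an anytime planner that does not need to know the prior (Section IV).
- Under every smoothed prior, LTR finds a path within $\varepsilon$ of optimal after $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ expected evaluations. Its total Bayesian regret is therefore finite (Theorem 2).
- Every planner needs $\Omega(\varepsilon^{-1/2})$ evaluations in every regular world whose straight start–goal segment is blocked (Theorem 3).
- For unsmoothed priors, we give nearly matching upper and lower exponents. Worst-case Bayesian regret grows polynomially when $d\ge5$ (Theorem 4).

As is usual in lazy search, we count only evaluations. Our constants depend on the dimension and are large.

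## II. Related Work

### A. Convergence Rates of Optimal Planners

PRM\* and RRT\* are asymptotically optimal [2], and [3] gives a rate for FMT\* in the absence of obstacles. Janson, Ichter and Pavone [4] show that a low-dispersion roadmap on $n$ samples is within a factor $1+O(n^{-1/d})$ of the best path with a fixed clearance. They suggest using obstacle curvature to compare with the true optimum. Tsao et al. [5] and Panasoff and Solovey [6] obtain stretch $1+\varepsilon$ at clearance $\delta$ from sample sets of density of order $(\delta\varepsilon)^{-d}$. Choudhury et al. [7] bound the effort of densifying a roadmap.

Combining global search with local refinement is an established idea. Borndörfer et al. [8] analyze it for flight planning in a known smooth field, and Awad et al. [9] study the limits of shortcutting. We know of no earlier dimension-independent exponent for global convergence among unknown obstacles with binary checks.

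### B. Priors in Lazy Search

LazySP [10] alternates between proposing a path and choosing an edge on it to evaluate. Priors can guide the choice of edge [11] or of path [1]. These analyses concern finite graphs. LTR keeps the proposer–validator structure, but applies it to a continuum of paths.

### C. Smoothed Analysis and Oracle-Efficient Optimization

Smoothed analysis is due to Spielman and Teng [12]. Chaudhuri and Koltun [13] applied it to the connectivity of probabilistic roadmaps. Our bound on the number of tubes is a continuous relative of isolation lemmas [14], and its proof uses Minty's change of variables [15]. Bounding branch and bound by packings of near-optimal sets is standard [16].

Our tube search adapts the method of Dong et al. [17], who combine an outer cutting-plane body with barriers on inner bodies. We obtain cuts from membership queries by random finite differences, as Lee, Sidford and Vempala do [18]. The underlying geometry is that of sets of positive reach [19]. We prove the versions that we need.

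## III. Bayesian Anytime Planning in Continuous Space

Fix $d\ge2$ and $0<r\le1/20$, and write $B(x,\rho)$ for a closed ball. A *world* is a compact free space $F\subset\mathbb R^d$ with a start and goal $s,g\in F$. Let $L^*$ be the length of a shortest path from $s$ to $g$ in $F$.

**Definition 1.** A world is *$r$-regular* if:

- **(R1)** $\mathbb R^d\setminus F$ is a union of open balls of radius $r$;
- **(R2)** for each $x\in F$ there is a unit vector $u$ with $B(x+tu,rt)\subset F$ for $0\le t\le r$;
- **(R3)** $F\subset B(0,1/r)$ and $r\le L^*\le1/r$.

Any obstacle padded by $r$ satisfies (R1). For suitable $r$, so does any family of constraints $h_a(x)\ge0$ with uniformly bounded Hessians and with gradients uniformly bounded away from zero on their zero sets. Condition (R2) excludes cusps. Corners and simultaneous contacts are allowed.

The planner knows $d,r,s,g$. An *evaluation* reveals whether a chosen segment, possibly a single point, lies in $F$. Let $\ell_T$ be the length of the shortest polygonal path from $s$ to $g$ whose edges were all found free in the first $T$ evaluations. We cap $\ell_T$ at $C_{\max}=2/r$, which is also its value when there is no such path. Define
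$$
\Delta_T=\ell_T-L^*,\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\Delta_t,\qquad N(\varepsilon)=\min\{T:\Delta_T\le\varepsilon\}.
$$
This is the cumulative objective of [1], charged after every evaluation.

To model perturbations, fix $C^2$ functions $\varphi_1,\dots,\varphi_J:\mathbb R^d\to\mathbb R$ that are bounded along with their first two derivatives. A *warp* is a map
$$
\Phi_\theta(x)=x+\sum_{j=1}^J\theta_j\varphi_j(x),\qquad \theta\in(\mathbb R^d)^J,\quad|\theta|\le1,
$$
such that $\Phi_\theta-\mathrm{id}$ and its first two derivatives have norm at most $1/2$. Every warp is a diffeomorphism.

The basis is *$\zeta$-rich* if, for every $\chi$ with Hölder norm $\|\chi\|_{C^{1,1/2}}\le1$, some $\varphi$ in its span has $|\nabla(\chi-\varphi)|\le\zeta$ on $B(0,2/r)$. Cubic B-splines on a fine enough grid are an example. Appendix D fixes one value $\zeta=\zeta(d,r)>0$, independent of the accuracy and the horizon.

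**Definition 2.** A prior on $r$-regular worlds is *smoothed* if it arises as follows. Draw a base world from any distribution. Draw $\theta$ with conditional density at most some finite $\beta$. Apply the warp $\Phi_\theta$, for a $\zeta$-rich basis, to the free space, start and goal.

A map close enough to the identity in $C^2$ sends $2r$-regular worlds to $r$-regular ones. Indeed, a ball of radius $2r$ becomes a convex body with curvatures below $1/r$, which is a union of $r$-balls, and cones and lengths change only slightly. Thus any prior on $2r$-regular worlds, even a point mass, becomes smoothed after an arbitrarily small random displacement of spline control points.

**Notation.** Constants $C,c>0$ depend only on $d,r$, while $C'$ may also depend on the basis and $\beta$. Their values can change between occurrences. A set is *$\delta$-free* if each of its points is within $\delta$ of $F$.

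Paths are Lipschitz maps $\gamma:[0,1]\to\mathbb R^d$ from $s$ to $g$. Their *energy* is $E(\gamma)=\int|\dot\gamma|^2\ge\mathrm{len}(\gamma)^2$. Fix a constant-speed shortest path $\gamma^*$, with energy $E^*=(L^*)^2$.

Throughout, $w=1/n$. A *chain* is a sequence $x_0=s,x_1,\dots,x_n=g$, identified with its linear interpolant at the times $i/n$. Its energy $n\sum_i|x_i-x_{i-1}|^2$ is convex in the vertices. Sampling a path at the times $i/n$ does not increase energy.

## IV. Lazy Tube Refinement

At resolution $n$, LTR searches tubes of radius $w$ to accuracy $O(w^2)$. Free space is convex up to an error $O(w^2)$ at this scale, so each tube poses an essentially convex problem. Table I summarizes the resulting rates.

**Table I.** Suboptimality after $T$ evaluations.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Roadmaps, against paths of fixed clearance [4]–[6] | $O(n^{-1/d})$ for $n$ samples | |
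| Arbitrary prior on regular worlds | $\tilde O(T^{-2/(d-1)})$ | $\Omega(T^{-2/(d-2)})$, $d\ge3$ |
| Smoothed prior | $\tilde O(T^{-2})$ almost surely | $\Omega(T^{-2})$ whenever $[s,g]$ is blocked |

### A. Local Geometry from Binary Checks

LTR begins with one coarse scan, which tells it how to push nearly free paths out of collision.

**Lemma 1.** *After $C$ point checks, the planner knows a compact set $\Omega$ containing every $0.09r^2$-free point. The following hold, with constants that may depend on $K$.*

*(a) The convex hull of a $\delta$-free set of diameter $h$ is $C(\delta+h^2)$-free.*

*(b) Let $\gamma$ be a $K$-Lipschitz path, and let $q(t)\ge\mathrm{dist}(\gamma(t),F)$ be Lipschitz. Then both $L^*-\mathrm{len}(\gamma)$ and $E^*-E(\gamma)$ are at most $C(\|q\|_\infty+\|\dot q\|_1)$.*

*(c) Let $n\ge C$, and let $y$ be a chain with $Kw^2$-free vertices and edges of length at most $Kw$. Without further checks, the planner can compute a free polygonal path with $n+2$ edges and squared length at most $E(y)+Cw^2$.*

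We call the operation in (c) *repair*. The next lemma converts binary answers into cuts.

**Lemma 2.** *For $n\ge C$ and $x\in\Omega$, a randomized procedure $\mathrm{Probe}(x)$ makes $O(\log n)$ expected point checks and has one of two outcomes, both always correct. Either it accepts, and $x$ is $Cw^2$-free. Or it returns $b\ne0$ such that $\langle b,y-x\rangle<0$ for every $w^2$-free $y\in B(x,2w)$.*

Appendices A and B contain the proofs.

### B. Lazy Search in a Tube

A chain $p$ is *admissible* if its edges have length at most $(1+1/r)w$ and each cell $Q_i=B(p_i,w)$, $0<i<n$, lies in $\Omega$. An ordinary cutting-plane method would propose $\tilde O(n)$ chains in this tube and might check every vertex of each. That quadratic cost is too high for bounded regret. Following [17], we check one vertex per proposal.

**Lemma 3.** *Let $n\ge C$, let $p$ be admissible, and let $\lambda\ge0$. A procedure $\mathrm{Refine}(p,\lambda)$ makes $O(n\log n)$ probes. It either fails or returns a chain $y$ with $Cw^2$-free vertices, $|y_i-p_i|\le2w$, and $E(y)\le\lambda+2w^2$. It succeeds whenever some chain $x^*$ with free vertices has $|x_i^*-p_i|\le w/2$ and $E(x^*)\le\lambda$.*

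*Proof.* We use Grünbaum's theorem [20]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Let $V$ be the volume of $B(0,w^4)$.

*Initialization.* In each $Q_i$, probe the centroid of the remaining region and apply the returned cut, until some point $a_i$ is accepted. Fail if the volume drops below $V$. This takes $O(\log n)$ probes per cell. Set
$$
I_i=B(a_i,w^2),\qquad P=\Big\{x\in\prod_iQ_i:\ E(x)\le\lambda+w^2\Big\}.
$$

For $v$ in the interior of $I_i$, consider the polar body
$$
(I_i-v)^\circ=\{z:\langle z,a-v\rangle\le1\text{ for all }a\in I_i\}.
$$
Let $\psi_i(v)$ be the logarithm of its volume and $m_i(v)$ its centroid. If $h$ is the support function of $I_i$, the volume is $\frac1d\int_{S^{d-1}}(h(u)-\langle u,v\rangle)^{-d}\,du$. Differentiation gives $\nabla\psi_i=(d+1)m_i$.

We will always have $I_i\subset B(p_i,2w)$, so the polar contains the unit ball. It also contains a point of norm $1/\mathrm{dist}(v,\partial I_i)$. Hence $\psi_i\ge-C$, and $\psi_i\to\infty$ at the boundary.

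*Iteration.* Fail if $\mathrm{vol}(P)<V^{n-1}$. If some $y\in\prod_iI_i$ has $E(y)\le\lambda+2w^2$, return it. Otherwise propose the centroid $x$ of $P$, and let $y$ minimize
$$
\Pi(y)=2(d+1)n\log(E(y)-\lambda)+\sum_i\psi_i(y_i).
$$
Stationarity and convexity of $E$ give
$$
\sum_i\langle m_i(y_i),x_i-y_i\rangle
=2n\frac{\langle\nabla E(y),y-x\rangle}{E(y)-\lambda}
\ge2n\frac{E(y)-E(x)}{E(y)-\lambda}\ge n.
$$
Choose $i$ with $\langle m_i(y_i),x_i-y_i\rangle\ge1$ and probe $x_i$. If a cut is returned, apply it to $P$. If $x_i$ is accepted, replace $I_i$ by $\mathrm{conv}(I_i\cup\{x_i\})$.

*Cost.* Each cut shrinks $P$ by a constant factor, so there are $O(n\log n)$ cuts. An acceptance intersects $(I_i-y_i)^\circ$ with $\{z:\langle z,x_i-y_i\rangle\le1\}$. The interior of this half-space excludes the centroid, so $\Pi(y)$ drops by an absolute constant. Initially $\min\Pi\le\Pi(a)\le Cn\log n$, and $\min\Pi\ge-Cn\log n$ for as long as the procedure continues. Thus there are $O(n\log n)$ acceptances.

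*Correctness.* Each $I_i$ is $Cw^2$-free by Lemma 1(a). If $x^*$ exists, no cut removes a point of $B(x_i^*,w^4)\subset Q_i$. Moving the vertices within these balls changes the energy by $O(w^3)\le w^2$. Their product therefore stays in $P$, and neither volume test can fail. ∎

### C. The Anytime Planner

A *contender* at scale $w$ is a $K$-Lipschitz, $Kw^2$-free path with energy at most $E^*+Kw^2$. We fix $K=K(d,r)\ge3/r$ below. Contenders have considerable structure, as Appendix C proves.

**Lemma 4.** *For every $n\ge1$, contenders satisfy the following, with constants that may depend on $K$.*

*(a) $\|\dot\gamma_1-\dot\gamma_2\|_2\le C(w+\|\gamma_1-\gamma_2\|_\infty)$.*

*(b) The velocities $v_i=n(\gamma(i/n)-\gamma((i-1)/n))$ satisfy $\sum_i|v_{i+1}-v_i|^2\le Cw$. Some path $\alpha$ has $\|\ddot\alpha\|_2\le C$ and $\|\dot\alpha-\dot\gamma\|_2\le Cw$.*

*(c) $|\gamma(t)-\gamma(t')|\ge c|t-t'|-Cw^2$.*

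Algorithm 1 uses integers $n_0,M$ and a finite set $\mathcal N$ of displacements, all depending only on $d,r$. Distances between paths are in the supremum norm.

> **Algorithm 1: Lazy Tube Refinement**
>
> Run the scan. Set $n=n_0$ and $U=4/r^2$. Let $\mathcal P$ contain all chains with interior vertices in a fixed finite $(w/2)$-net of $B(0,1/r)$. Repeat:
>
> 1. Run $\mathrm{Refine}(p,\lambda)$ for every admissible $p\in\mathcal P$ and every nonnegative $\lambda=U-jw^2$, $j=0,\dots,M$.
> 2. Repair the output of least energy, evaluate its edges, and emit it. Replace $U$ by its squared length if that is smaller.
> 3. Choose a maximal $w$-separated subset $S$ of the outputs.
> 4. Replace $\mathcal P$ by the paths $y+w\eta$, for $y\in S$ and $\eta\in\mathcal N$, sampled at the times $i/(2n)$. Double $n$.

**Lemma 5.** *The parameters can be chosen so that, in every $r$-regular world, all outputs of Step 1 are contenders and Step 2 emits a path of length at most $L^*+Cw^2$.*

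*Proof.* Choose $n_0$ so that Lemmas 2 and 3 apply, repair applies to every output of Refine, and $2/n_0\le0.09r^2$. Repair then gives squared length at most $E(y)+C_1w^2$. Take an integer $M\ge\max\{4(C_1+3),4n_0^2/r^2\}$. We maintain two invariants, both initially true:

- $E^*\le U\le E^*+Mw^2$;
- some $p\in\mathcal P$ has $|p_i-\gamma^*(i/n)|\le w/2$ for all $i$.

Every output has energy at most $E^*+(M+2)w^2$. By Lemmas 3 and 1(a), it is a contender for a suitable $K$, which we now fix.

The chain $p$ in the second invariant is admissible, and one tested $\lambda$ lies in $[E^*,E^*+w^2]$. Apply Lemma 3 with $x_i^*=\gamma^*(i/n)$. It gives an output within $Cw$ of $\gamma^*$ with energy at most $E^*+3w^2$. The emitted path thus has squared length at most $E^*+M(w/2)^2$. This proves the length bound and restores the first invariant.

By maximality, some $y\in S$ is also within $Cw$ of $\gamma^*$. Lemma 4(a) gives $\|\dot\gamma^*-\dot y\|_2\le C_2w$. By Arzelà–Ascoli, the set
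$$
\{\eta:\ \eta(0)=\eta(1)=0,\ \|\dot\eta\|_2\le C_2\}
$$
contains a finite $(1/4)$-net. Take this as $\mathcal N$. Some $y+w\eta$ is then within $w/4$ of $\gamma^*$, which restores the second invariant. ∎

### D. Bayesian Regret

It remains to bound the number of tubes. This is the only place where the prior enters.

**Theorem 1.** *Fix a smoothed prior, a base world and a scale $w$. The largest size of a $w$-separated set of contenders is bounded by a measurable function of $\theta$ with expectation at most $C'$. The constant depends on neither $w$ nor the base world.*

The proof, in Appendix D, assigns each contender a finite-dimensional signature: half the derivative of its energy with respect to $\theta$. A monotonicity argument shows that few signatures occur on average. A stability argument shows that the signature locally determines the path.

**Theorem 2.** *Under every smoothed prior, in every dimension, LTR satisfies*
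$$
\mathbb E\,N(\varepsilon)\le C'\varepsilon^{-1/2}\log^2(1/\varepsilon)\quad(0<\varepsilon\le1/2),
\qquad
\sup_T\mathbb E\,\mathrm{Regret}(T)\le C'.
$$
*For each $T\ge2$ and $\delta\in(0,1)$, we have $\Delta_T\le C'\log^4T/(\delta T)^2$ with probability at least $1-\delta$. Almost surely, $\Delta_T=O(T^{-2}\log^7T)$, with a random constant.*

*Proof.* By Lemma 5 and Theorem 1, $\mathbb E|\mathcal P|\le C'$ at every resolution. By Lemmas 2 and 3, resolution $n$ therefore costs at most $C'n\log^2n$ expected evaluations. It ends with suboptimality at most $C/n^2$. Summing over the doubling resolutions up to $n=O(\varepsilon^{-1/2})$ proves the first bound.

Since $\Delta_T$ is nonincreasing,
$$
\mathbb E\sum_{T\ge1}\Delta_T\le\int_0^{2/r}\mathbb E\,N(\varepsilon)\,d\varepsilon\le C'.
$$
Markov's inequality gives the fixed-budget bound. Together with Borel–Cantelli, it also gives $N(4^{-k})\le2^kk^{7/2}$ for all large $k$, almost surely. This implies the last claim. ∎

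## V. Lower Bounds and Arbitrary Priors

The exponent in Theorem 2 is optimal world by world.

**Theorem 3.** *In every $r$-regular world, every planner, including one that knows $F$, has*
$$
\Delta_T\ge c\,(E^*-|g-s|^2)^2\,T^{-2}\qquad(T\ge1).
$$

*Proof.* Put $\Gamma=E^*-|g-s|^2$ and assume $\Gamma>0$. Suppose $\Delta_T\le w^2$. Then some free polygonal path with at most $T$ edges has length at most $L^*+w^2$. At constant speed it is a contender.

At most $2T$ of its differences $v_{i+1}-v_i$ are nonzero. Lemma 4(b) and Cauchy–Schwarz give $\max_{i,j}|v_i-v_j|^2\le CTw$. The mean of the $v_i$ is $g-s$, so the sampled chain has energy at most $|g-s|^2+CTw$. By Lemma 1(a,b), this energy is at least $E^*-Cw^2$. Hence $\Gamma\le C_3Tw$.

This fails for $n=\lfloor C_3T/\Gamma\rfloor+1\le CT/\Gamma$. For that $n$, we must have $\Delta_T>n^{-2}$. ∎

Without smoothing, the exponent must depend on the dimension.

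**Theorem 4.** *(a) Some planner has $\Delta_T=\tilde O(T^{-2/(d-1)})$ in every $r$-regular world. (b) For $d\ge3$ and every $T$, there is a prior on $r$-regular worlds under which every planner has*
$$
\mathbb E\,\Delta_T\ge cT^{-2/(d-2)},\qquad \mathbb E\,\mathrm{Regret}(T)\ge cT^{1-2/(d-2)}.
$$

*Proof.* (a) Appendix B covers $\Omega$ by $O(1)$ charts. In each, free space is a convex body $D$ with $B(0,r/2)\subset D\subset B(0,1)$. Take a $w$-net of the sphere of radius $2$, with $O(n^{d-1})$ points. The convex hull of their nearest points in $D$ is within Hausdorff distance $Cw^2$ of $D$ [21].

Convex minimization over a body with known inner and outer balls needs a number of membership queries polynomial in the dimension and the bits of accuracy [22, Section 4.3]. Each nearest point can thus be found to accuracy $w^2$ with $\log^{O(1)}n$ checks.

Enlarge the computed hulls by $Cw^2$ and pull them back to the balls that make up $\Omega$. Their union is a known, compact, $Cw^2$-free set $\hat F\supset F$. Among chains with vertices in $\hat F$ and edges of length at most $w/r$, the least energy is at most $E^*$. Repairing and evaluating a minimizer gives suboptimality $O(w^2)$ at total cost $\tilde O(n^{d-1})$. Repeat with doubling $n$.

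(b) Let $F^0=\{1\le|x|\le3\}$, $s=-2e_d$ and $g=2e_d$. For each $u\in S^{d-2}$, a shortest path crosses the equator of the unit sphere at $(u,0)$. Choose $2T$ directions that are $3w$-separated, with $w\ge cT^{-1/(d-2)}$.

Write $x=(x',x_d)$. Let $\kappa\ge0$ be smooth, equal to $1$ near that equator, and supported within $1/4$ of it. Let $b\ge0$ be smooth and supported in the unit ball, with $b(0)=1$. Let $F^u$ be the image of $F^0$ under
$$
x\mapsto x-\sigma w^2\,b\Big(\frac{x'/|x'|-u}{w}\Big)\kappa(x)\,x.
$$
The displacement has $C^2$ norm $O(\sigma)$, so $F^u$ is $r$-regular for a small constant $\sigma>0$. It consists of $F^0$ and a shallow groove in the unit ball. The $2T$ grooves are disjoint.

The unit-speed shortest path through $(u,0)$ has $\ddot\gamma=-\gamma$ on the sphere and $\ddot\gamma=0$ elsewhere. Its displacement is $X=-\sigma w^2\kappa(\gamma)\gamma$, which changes its length by
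$$
-\int\langle\ddot\gamma,X\rangle+O(\sigma^2w^4)\le-cw^2.
$$

Suppose a segment gets different answers in $F^0$ and $F^u$. Its intersection with the open unit ball is then nonempty and lies in groove $u$. This can hold for only one $u$.

Draw $u$ uniformly from the chosen directions, and fix the planner's random bits. For at least half the directions, its first $T$ answers agree with those in $F^0$. All its validated paths then lie in $F^0$, so $\Delta_t\ge cw^2$ for every $t\le T$. ∎

Alternating evaluations between LTR and the planner in (a) achieves both upper bounds at once.

## VI. Discussion and Future Work

For smoothed priors, continuous anytime planning has finite Bayesian regret and optimal convergence exponent $2$ in every dimension. Up to logarithms and constants, finding a nearly shortest path costs no more than validating one.

Several limitations remain. Our constants come from grids and compactness arguments, and grow at least exponentially with $d$. We have not implemented LTR or bounded the time it spends computing centroids and barriers. Theorem 3 concerns polygonal paths, and curved edges might allow faster rates. The two exponents in Theorem 4 do not quite meet.

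Finally, these results concern the objective of [1], and do not bound the regret of posterior sampling itself in continuous space. Any posterior-guided planner can be interleaved with LTR at a factor of two in evaluations. It remains open whether a learned posterior can provably replace the initial scan and reduce the constants.

## Appendix

### A. Proof of Lemma 1

Let $o$ range over the centers of the balls in (R1). Put $f_o(x)=|x-o|^2-r^2$ and $f=\inf_of_o$. Then $F=\{f\ge0\}$ and $f(x)\ge-\mathrm{dist}(x,F)$. For a convex combination $x=\sum_j\lambda_jx_j$, expanding squares gives
$$
f(x)\ge\min_jf(x_j)-\sum_j\lambda_j|x_j-x|^2.\tag{1}
$$

Check every point of a finite $\mu$-net of $B(0,2/r)$, where $\mu=r^3/100$. Call a net point $z$ an *anchor* if all net points in $B(z,0.99r^3)$ are free. By (R2) with $t=r^2$, every free point is within $1.01r^2$ of an anchor. Set $\Omega=\bigcup_zB(z,1.1r^2)$, where $z$ ranges over the anchors.

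For an anchor $z$, the ball $B(z,0.97r^3)$ is free. Otherwise an obstacle ball would contain a closed $\mu$-ball inside $B(z,0.99r^3)$, and hence a net point. It follows that $f(z)\ge1.94r^4$. Whenever $|x-z|\le1.2r^2$,
$$
f_o(x)+2\langle x-o,z-x\rangle=f_o(z)-|z-x|^2\ge r^4/2.
$$
Define the known, bounded, Lipschitz vector field
$$
W(x)=\frac{\sum_z\omega_z(x)(z-x)}{\max\{0.1r^2,\ \sum_z\omega_z(x)\}},\qquad \omega_z(x)=(1.2r^2-|x-z|)_+.
$$
On $\Omega$ the normalized weights sum to one. Averaging the preceding inequality gives
$$
f(x+tW(x))\ge(1-t)f(x)+tr^4/2\qquad(x\in\Omega,\ 0\le t\le1).\tag{2}
$$

(a) Suppose $\delta+h^2$ is below a small constant. A point $x$ of the hull lies in $\Omega$, and $f(x)\ge-\delta-h^2$ by (1). Apply (2) with $t=2(\delta+h^2)/r^4$. For larger $\delta+h^2$, the trivial bound $\delta+h$ suffices.

(b) If $\|q\|_\infty$ is below a small constant, (2) shows that $\gamma+2r^{-4}q\,W(\gamma)$ is free. So are the segments joining its endpoints to $s$ and $g$. The total added length is at most $C(\|q\|_\infty+\|\dot q\|_1)$. For larger $\|q\|_\infty$, use $L^*\le1/r$. The energy bound follows from $E^*-E(\gamma)\le2L^*(L^*-\mathrm{len}(\gamma))$.

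(c) Move each vertex to $y_i+tW(y_i)$, where $t=2(K+4K^2)w^2/r^4$. By (2), the new vertices have $f\ge4K^2w^2$. Edges grow by a factor at most $1+Ct\le2$, so (1) shows that they are free. Join the new endpoints to $s$ and $g$ as in (b). ∎

### B. Proof of Lemma 2

*A convex chart.* Choose an anchor $z$ within $1.1r^2$ of $x$, and put $R=1.3r^2$. We use the classical map from the Poincaré ball to the Klein ball:
$$
\Psi(z+Ru)=\frac{2u}{1+|u|^2},\qquad |u|\le1.
$$
It is a homeomorphism from $B(z,R)$ onto $B(0,1)$ and a diffeomorphism between the interiors. For $v=\Psi(z+Ru)$, direct calculation gives
$$
\frac{f_o(z+Ru)}{1+|u|^2}=R^2-R\langle v,o-z\rangle+(f_o(z)-R^2)\frac{1+\sqrt{1-|v|^2}}2.
$$
Since $f_o(z)\ge R^2$, this is concave in $v$. Hence $D=\Psi(F\cap B(z,R))$ is convex.

The body $D$ contains $B(0,r/2)$, so its gauge $\nu(v)=\inf\{t>0:v\in tD\}$ is convex and $\Lambda$-Lipschitz, with $\Lambda=2/r$. Membership in $D$ costs at most one point check. On bounded sets, bisection evaluates $\nu$ to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ checks.

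*Acceptance.* Put $v_0=\Psi(x)$ and $\delta=w^2$, and let $A$ be a constant fixed below. Accept if $v_0/(1+A\delta)\in D$. Since $\Psi^{-1}$ is Lipschitz on $\Psi(B(z,1.1r^2))$, the point $x$ is then $CA\delta$-free.

*A cut.* Otherwise $\nu(v_0)>1+A\delta$. Draw $v$ uniformly from $v_0+[0,\delta]^d$. Let $a_j^+\ge a_j^-$ be the forward and backward difference quotients of $\nu$ at $v$ in coordinate $j$, with step $h=\delta^2/(4d\Lambda)$. They bracket coordinate $j$ of every subgradient at $v$.

We have $a_j^+(v)=a_j^-(v+he_j)$ and $|a_j^\pm|\le\Lambda$. Integrating along coordinate $j$ gives
$$
\mathbb E(a_j^+-a_j^-)\le2\Lambda h/\delta=\delta/(2d).
$$
So with probability at least $1/2$, all $d$ differences are at most $\delta$. Compute the quotients to accuracy $\delta$, and redraw until every computed difference is at most $3\delta$. This costs $O(\log n)$ expected checks.

The vector $a$ of computed forward quotients is within $C\delta$ of a subgradient at $v$. Therefore
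$$
\nu(v')\ge\nu(v_0)+\langle a,v'-v_0\rangle-C\delta\qquad(|v'|\le1).
$$
Let $y\in B(x,2w)$ be $w^2$-free. Its nearest free point $y'$ lies in $B(z,R)$, so $\nu(\Psi(y'))\le1$. Put $b=\Psi'(x)^{\mathsf T}a$. Taylor's theorem gives
$$
\langle b,y-x\rangle\le(C-A)\delta,
$$
where $C$ does not depend on $A$. Take $A=C+1$ and return $b$. If $b=0$, no such $y$ exists, and any nonzero vector may be returned. ∎

### C. Proof of Lemma 4

(a) Put $\eta=\gamma_1-\gamma_2$ and $m=(\gamma_1+\gamma_2)/2$. The parallelogram identity gives
$$
E(m)\le E^*+Kw^2-\|\dot\eta\|_2^2/4.
$$
By Lemma 1(a), we may apply Lemma 1(b) to $m$ with $q=C(w^2+|\eta|^2)$. Since $\|\eta\|_\infty\le\|\dot\eta\|_2$, this yields
$$
\|\dot\eta\|_2^2\le C(w^2+\|\eta\|_\infty\|\dot\eta\|_2),
$$
which proves (a).

(b) Let $\bar\gamma$ be the sampled chain. Replacing vertex $i$ by the midpoint of its neighbors lowers the energy by $w|v_{i+1}-v_i|^2/2$. Do this at all odd interior vertices, or at all even ones. Both resulting chains, and $\bar\gamma$ itself, are $Cw^2$-free. Their energies are thus at least $E^*-Cw^2$. It follows that
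$$
\sum_i|v_{i+1}-v_i|^2\le Cw,\qquad \|\dot\gamma-\dot{\bar\gamma}\|_2^2=E(\gamma)-E(\bar\gamma)\le Cw^2.
$$
Let $\dot\alpha$ interpolate the values $v_i$ linearly between the midpoints of the sampling intervals, and be constant on the two end half-intervals. Its integral is $w\sum_iv_i=g-s$, so it defines a path. The two displayed bounds give the estimates for $\alpha$.

(c) For $t<t'$, put $h=|\gamma(t)-\gamma(t')|\le K$, and replace that part of $\gamma$ by its chord. The new path is $C(w^2+h^2)$-free. By Cauchy–Schwarz, its length is at most $h+\sqrt{(1-(t'-t))E(\gamma)}$. Lemma 1(b) gives
$$
L^*(t'-t)/2\le h+C(h^2+w^2)\le C(h+w^2).
$$
Since $L^*\ge r$, the claim follows. ∎

### D. Proof of Theorem 1

Fix the base world. We consider only those $\theta$ for which $\Phi_\theta$ is a warp and the warped world is $r$-regular. Put $\tilde\varphi_j=\varphi_j\circ\Phi_\theta^{-1}$. The *signature* of a contender at $\theta$ is
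$$
G(\gamma)=\Big(\int_0^1\dot\gamma\,(\tilde\varphi_j\circ\gamma)'\,dt\Big)_{j\le J}\in\mathbb R^{dJ}.
$$
Its norm is at most $C'$.

**Lemma 6.** *There are $\zeta,c_0>0$, depending only on $d,r$, with the following property. Suppose the basis is $\zeta$-rich, $w\le c_0$, and two contenders at $\theta$ satisfy $\|\gamma_1-\gamma_2\|_\infty\le c_0$. Then*
$$
\|\gamma_1-\gamma_2\|_\infty\le C'\big(|G(\gamma_1)-G(\gamma_2)|+w\big).
$$

*Proof.* Let $\alpha_1,\alpha_2$ be the paths from Lemma 4(b), and put $\eta=\alpha_1-\alpha_2$. Their velocities are bounded and $1/2$-Hölder, with constant $C$. Lemma 4(a,b) gives
$$
\|\dot\eta\|_2\le C(w+\|\eta\|_\infty),\qquad \|\eta\|_\infty\le Cc_0.\tag{3}
$$

*Step 1: extend time along $\alpha_1$ to all of space.* By Lemma 4(c), $|\alpha_1(t)-\alpha_1(t')|\ge c|t-t'|-Cw$. Put $h=2Cw/c$. The mean velocity over any interval of length at least $h$ has norm at least $c/2$. Over an interval of length $h$, the velocity varies by at most $C\sqrt h\le c/4$ if $c_0$ is small. Hence
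$$
|\alpha_1(t)-\alpha_1(t')|\ge(c/4)|t-t'|\qquad\text{for all }t,t'.
$$

At $\alpha_1(t)$, prescribe the value $t$ and the gradient $\dot\alpha_1(t)/|\dot\alpha_1(t)|^2$. These data are bounded, the gradients are $1/2$-Hölder in position, and the first-order Taylor remainders are at most $C\cdot\mathrm{distance}^{3/2}$. Whitney's theorem [23, Chapter VI] extends such data from any closed set to a $C^{1,1/2}$ function, with a norm bound independent of the set. We obtain $\tau:\mathbb R^d\to\mathbb R$ with
$$
\tau(\alpha_1(t))=t,\qquad\|\tau\|_{C^{1,1/2}}\le C.
$$

*Step 2: recover $\eta(t)$ from a test function.* For a $C^1$ function $\chi$, define
$$
\mathcal D(\chi)=\int\dot\alpha_1(\chi\circ\alpha_1)'-\int\dot\alpha_2(\chi\circ\alpha_2)'.
$$
The paths share their endpoints, so integration by parts gives
$$
\mathcal D(\chi)=\int\dot\eta\,(\chi\circ\alpha_1)'-\int\ddot\alpha_2\,(\chi\circ\alpha_1-\chi\circ\alpha_2).\tag{4}
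$$
Both paths lie in $B(0,1/r+1)$. Taking the supremum over this ball, we get
$$
|\mathcal D(\chi)|\le C\sup|\nabla\chi|\cdot\|\dot\eta\|_2.\tag{5}
$$

Fix $t\in[0,1]$ and put $\kappa=\zeta^{2/3}$. Let $b(0)=0$, with $b'=1$ on $(-\infty,t-\kappa]$, $b'=0$ on $[t,\infty)$, and $b'$ linear in between. Take $\chi=b\circ\tau$.

The first integral in (4) is $\int\dot\eta\,b'$, which is within $\sqrt\kappa\,\|\dot\eta\|_2$ of $\eta(t)$. The second integrand has norm at most $C|\ddot\alpha_2||\eta|$. It vanishes after time $t+C\|\eta\|_\infty$, because both values of $\tau$ are then at least $t$. By Cauchy–Schwarz, times after $t$ contribute at most $C\|\eta\|_\infty^{3/2}$. Hence
$$
|\eta(t)|\le|\mathcal D(\chi)|+\sqrt\kappa\,\|\dot\eta\|_2+C\|\eta\|_\infty^{3/2}+C\int_0^t|\ddot\alpha_2||\eta|.\tag{6}
$$

*Step 3: approximate the test function in the basis.* We have $\|\chi\circ\Phi_\theta\|_{C^{1,1/2}}\le C/\kappa$. Richness gives coefficients $a_j$ with
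$$
\Big|\nabla\Big(\chi-\sum_ja_j\tilde\varphi_j\Big)\Big|\le C\zeta/\kappa\quad\text{on }B(0,1/r+1).
$$
The gradient of $\sum_ja_j\varphi_j$ is at most $C/\kappa$ on $B(0,2/r)$. Since the span is finite-dimensional, we may choose $|a_j|\le C'$.

Each $\tilde\varphi_j$ has $C^2$ norm at most $C'$, and $\|\dot\alpha_i-\dot\gamma_i\|_2\le Cw$. Thus $\mathcal D(\tilde\varphi_j)$ is within $C'w$ of block $j$ of $G(\gamma_1)-G(\gamma_2)$. With (5), this gives
$$
|\mathcal D(\chi)|\le C'\big(|G(\gamma_1)-G(\gamma_2)|+w\big)+C(\zeta/\kappa)\|\dot\eta\|_2.
$$

Substitute this into (6) and use (3). Gronwall's inequality removes the integral at the cost of a factor $\exp(C\|\ddot\alpha_2\|_1)\le C$. Therefore
$$
\|\eta\|_\infty\le C'\big(|G(\gamma_1)-G(\gamma_2)|+w\big)+C\big(\zeta^{1/3}+\sqrt{c_0}\big)\|\eta\|_\infty.
$$
The last constant $C$ does not depend on the basis. Choose $\zeta$ and $c_0$ so that the last coefficient is at most $1/2$. Since $\|\gamma_1-\gamma_2\|_\infty\le\|\eta\|_\infty+Cw$, the lemma follows. ∎

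*Proof of Theorem 1.* For $w>c_0$, Arzelà–Ascoli bounds every $w$-separated family of $K$-Lipschitz paths by a constant. Assume $w\le c_0$.

Let $\gamma$ be a contender at $\theta$, and transport it to the world at $\theta'$:
$$
\Phi_{\theta'}\circ\Phi_\theta^{-1}\circ\gamma=\gamma+\sum_j(\theta'_j-\theta_j)\,\tilde\varphi_j\circ\gamma.
$$
This path has the correct endpoints, is $3K$-Lipschitz, and is $3Kw^2$-free in that world. Expanding its energy and applying Lemma 1(b) gives
$$
E^*(\theta')\le E^*(\theta)+2\langle G(\gamma),\theta'-\theta\rangle+H|\theta'-\theta|^2+Cw^2,\tag{7}
$$
for a constant $H\le C'$.

Give $\gamma$ the *label* $Y=(H+1)\theta-G(\gamma)$. Let $Y'$ be the label of any contender at $\theta'$. Adding (7) to its counterpart with the roles reversed yields
$$
|\theta'-\theta|^2\le\langle Y'-Y,\theta'-\theta\rangle+Cw^2,
$$
and hence
$$
|\theta'-\theta|\le|Y'-Y|+Cw.\tag{8}
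$$

All labels lie in a ball of radius $C'$. Cover it by at most $C'w^{-dJ}$ cubes of side $w$. For a cube $Q$, let $\Theta_Q$ be the closure of the set of $\theta$ at which some contender has its label in $Q$. By (8), $\Theta_Q$ has diameter at most $C'w$. The density bound then gives $\Pr(\theta\in\Theta_Q)\le C'w^{dJ}$. Thus
$$
Z(\theta)=\sum_Q\mathbf 1[\theta\in\Theta_Q]\qquad\text{satisfies}\qquad\mathbb E\,Z\le C'.
$$

Finally, fix $\theta$. By Arzelà–Ascoli, the contenders can be split into at most $C$ classes of diameter at most $c_0$. Subdivide each class by the cube containing the label. This gives at most $CZ(\theta)$ groups.

Within a group, signatures differ by at most $C'w$. Lemmas 6 and 4(a) then give $\|\dot\gamma_1-\dot\gamma_2\|_2\le C'w$ for any two members. Subtract one member from the others and divide by $w$. The results lie in $\{\eta:\eta(0)=0,\ \|\dot\eta\|_2\le C'\}$, a precompact set independent of $w$. Each group therefore contains at most $C'$ mutually $w$-separated paths.

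Every $w$-separated set of contenders thus has size at most $C'Z(\theta)$, and this bound has expectation at most $C'$. ∎
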